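# On the Transient of the Lagged Diffusivity Fixed Point Method in Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Mulet bounded the asymptotic convergence rate of the lagged diffusivity iteration by a number $\Lambda<1$, computed from a preconditioned Hessian at the solution. We study how far this bound can be made nonasymptotic. For one-dimensional signals, the number of steps needed to halve the energy error is polynomial in $1/(1-\Lambda)$, the number of pixels and the logarithm of the data range relative to the smoothing. For images no such bound holds: we give images with three rows and $n+1$ columns for which $\Lambda$ stays away from 1, yet a suitable starting guess needs at least $c\,2^{n/2}$ steps. For small smoothing we also construct $n\times n$ images, with $\Lambda$ below any prescribed bound, on which the iteration started from the observed image has relative error at least $1/(4k)$ at step $k$, up to $k$ of order $n^{1/3}$. Finally, let $\varepsilon$ be the dimensionless smoothing parameter and fix $\Lambda_0\in(0,1)$. Among images with $\Lambda\le\Lambda_0$ whose diffusivities at the solution vary by a factor of at most $\varepsilon^{-1/2}\log(1/\varepsilon)$, the worst halving time is $\varepsilon^{-1/2}$ up to logarithmic factors.

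## 1. Introduction.

The *lagged diffusivity* iteration of Vogel and Oman [18] is a standard solver for the Total Variation (TV) denoising model [16]. Using the framework of Voss and Eckhardt [19], Chan and Mulet [5, Theorem 6.1] proved that its energy error converges linearly, with asymptotic rate at most
$$\Lambda=1-\lambda_{\min}\big(C(u^*)^{-1}F''(u^*)\big).$$
Here $F$ is the energy, $u^*$ is its minimizer and $C$ is the matrix inverted at each step. Their experiments, all on one-dimensional signals, led them to propose this spectrum as the basis for studying the method. The theorem does not say when the asymptotic regime begins, and that is the question we address.

Local rates are also analyzed in [1], [9], [15], and a global sublinear bound is given in [2]. The global contraction factors of [8] and [10] come from pointwise comparisons of diffusivities. They degenerate with the smoothing parameter even when $\Lambda$ does not. The closest work we know concerns reweighted least squares for basis pursuit, where the local rate of [7] is independent of the dimension and the global rate of [14] is not. Experiments in [14], with adversarial starting weights, suggest that the difference is real. A one-step lower bound for a matrix version is proved in [13], and slow regions of first order conic solvers are studied in [12]. We know of no earlier result on the length of the transient for a given value of $\Lambda$.

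Let $T$ be the number of steps that halves $F(u_k)-F(u^*)$ from every starting guess. Let $\varepsilon=h^2\sqrt\beta/\alpha$, where $h$ is the mesh size, $\alpha$ the regularization weight and $\beta$ the smoothing parameter of [5]. We prove the following.

1. For signals with $N$ pixels, $T=O\big(N^2(1-\Lambda)^{-4}\ell^2\big)$, where $\ell$ is the logarithm of the data range in units of $\varepsilon$ (Theorem 4.1).
2. With three rows, $T$ can be exponential in $N$ although $1/(1-\Lambda)$ is bounded and $\ell=O(N)$ (Theorem 5.1).
3. A long transient does not require a special starting guess. For fixed $\Lambda_0\in(0,1)$ and small $\varepsilon$, there are $n\times n$ images with $\Lambda\le\Lambda_0$ on which the iteration started from the data converges no faster than $1/k$ for order $n^{1/3}$ steps (Theorem 6.3).
4. Over images with $\Lambda\le\Lambda_0$ and diffusivity contrast at most $\varepsilon^{-1/2}\log(1/\varepsilon)$, the largest $T$ is $\varepsilon^{-1/2}$ up to logarithms. The slow run starts from the exact solution for a nearby value of $\alpha$ (Theorem 7.1).

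Section 2 fixes the notation, and section 3 relates $T$ to a growth constant of the energy. The four results are proved in sections 4 to 7.

## 2. Total Variation denoising.

An image is a function on a rectangular grid of $N$ pixels, and a *signal* is an image with one row. Let $D_iu\in\mathbb R^2$ hold the differences from pixel $i$ to its right and upper neighbors. A difference is zero if the neighbor is missing. We call $i$ and these neighbors the pixels of *term* $i$. Note that $\|Du\|^2\le 8\|u\|^2$.

The functional of [5] is $\alpha\sum_i\sqrt{|D_iu|^2/h^2+\beta}+\frac12\|u-z\|^2$. Measuring $u$ and $z$ in units of $\alpha/h$ turns it into a multiple of
$$F(u)=R(u)+\tfrac12\|u-z\|^2,\qquad R(u)=\sum_i s_i(u),\qquad s_i(u)=|g_i(u)|,$$
where $g_i(u)=(D_iu,\varepsilon)\in\mathbb R^3$. The iteration is
$$C(u_k)u_{k+1}=z,\qquad C(u)=I+\sum_i\frac{D_i^TD_i}{s_i(u)}.\tag{2.1}$$
At the minimizer we write
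$$\sigma_i=s_i(u^*),\qquad p_i^*=\frac{D_iu^*}{\sigma_i},\qquad q_i=\frac{\varepsilon^2}{\sigma_i^2},\qquad M=\max_i\frac{\sigma_i}{\varepsilon}.$$
We call $M$ the *contrast*. It compares the diffusivity $1/\varepsilon$ of a flat region with the smallest diffusivity, and it is how we measure the variation of the diffusivities. The optimality condition is
$$z=u^*+D^Tp^*.\tag{2.2}$$
In our examples we prescribe $u^*$ and define $z$ by (2.2).

The Hessian is $F''(u^*)(f,f)=\|f\|^2+\sum_iH_i(D_if)$, where
$$H_i(x)=\frac{|x|^2-(p_i^*\cdot x)^2}{\sigma_i},\qquad q_i\frac{|x|^2}{\sigma_i}\le H_i(x)\le\frac{|x|^2}{\sigma_i}.\tag{2.3}$$
For signals the lower bound is an equality. The *gap* $\gamma=1-\Lambda\in(0,1]$ is the largest number such that
$$\gamma\Big(\|f\|^2+\sum_i\frac{|D_if|^2}{\sigma_i}\Big)\le\|f\|^2+\sum_iH_i(D_if)\qquad\text{for all } f.\tag{2.4}$$

Put $\Delta(u)=F(u)-F(u^*)$ and $\Delta_k=\Delta(u_k)$. The *halving time* $T$ is the least $k$ such that $\Delta_k\le\Delta_0/2$ for every $u_0$. The letters $c,c_0,c_1,\dots$ denote positive absolute constants, and $c$ may change between occurrences. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are also absolute.

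## 3. A growth constant.

Define
$$\rho(u,v)^2=\sum_i\Big(\sqrt{s_i(u)}-\sqrt{s_i(v)}\Big)^2,\qquad K=\sup_{u\ne u^*}\frac{\rho(u,u^*)^2}{\Delta(u)}.$$
Given $u$, let $e=u-u^*$, $x_i=D_ie$ and $s_i=s_i(u)$, and let $\theta_i$ be the angle between $g_i(u)$ and $g_i(u^*)$. Set
$$b_i=s_i-\sigma_i-p_i^*\cdot x_i=s_i(1-\cos\theta_i),\qquad \phi_i=\frac{|x_i|^2}{\max(\sigma_i,|x_i|)}.$$

**Lemma 3.1.**

1. *$\Delta(u)=\frac12\|e\|^2+\sum_ib_i$, and $0\le b_i\le2|x_i|$.*
2. *$H_i(x_i)\le2(1+|x_i|/\sigma_i)b_i$, and $q_i\phi_i\le4b_i$.*
3. *$\rho(u,u^*)^2\le\sum_i\phi_i$.*
4. *If $x_i$ is a nonnegative multiple of $D_iu^*\neq0$, then $b_i\le s_i\varepsilon^2/|D_iu^*|^2$.*

*Proof.* Statement 1 follows from (2.2) and $|s_i-\sigma_i|\le|x_i|$. For 2, use $H_i(x_i)=s_i^2\sin^2\theta_i/\sigma_i\le2s_ib_i/\sigma_i$, and then (2.3). For 3, note that $(\sqrt{s_i}-\sqrt{\sigma_i})^2\le|x_i|^2/(s_i+\sigma_i)$ and $|x_i|\le s_i+\sigma_i$. Under the hypothesis of 4 we have $\theta_i\le\varepsilon/|D_iu^*|$. □

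The next lemma uses two familiar devices: the length estimate from the theory of error bounds (see [4]), and a relative entropy of the weights, used for damped reweighting in [17]. We write $s_i^k=s_i(u_k)$ and, at step $k$, $r_i=s_i^{k+1}/s_i^k$.

**Lemma 3.2.**

1. *$\Delta_k-\Delta_{k+1}\ge\frac12\|u_{k+1}-u_k\|^2+\sum_is_i^k(r_i-1)^2$. Consequently $\rho(u_0,u_k)^2\le k\Delta_0$.*
2. *$\Delta_{k+1}\le\sum_i(r_i-1)(\sigma_i-s_i^{k+1})$.*
3. *$K/12\le T\lesssim K\log(2M)+M$.*

*Proof.* 1. The iterate $u_{k+1}$ minimizes
$$G(v)=F(v)+\sum_i\frac{(s_i(v)-s_i^k)^2}{2s_i^k},$$
which is a quadratic with Hessian $C(u_k)$. With $d=u_{k+1}-u_k$ this gives
$$\Delta_k-\Delta_{k+1}=\tfrac12d^TC(u_k)d+\tfrac12\sum_is_i^k(r_i-1)^2.$$
Since $|D_id|\ge|s_i^{k+1}-s_i^k|$, the first claim follows. It implies $\rho(u_k,u_{k+1})^2\le\Delta_k-\Delta_{k+1}$, and the triangle and Cauchy–Schwarz inequalities give the second.

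2. By convexity and (2.1),
$$\tfrac12\|u_{k+1}-z\|^2-\tfrac12\|u^*-z\|^2\le\sum_i\frac{g_i(u_{k+1})}{s_i^k}\cdot\big(g_i(u^*)-g_i(u_{k+1})\big)\le\sum_ir_i(\sigma_i-s_i^{k+1}).$$
Add $R(u_{k+1})-R(u^*)$ to both sides.

3. Let $V_k=\sum_i\big(s_i^k-\sigma_i-\sigma_i\log(s_i^k/\sigma_i)\big)\ge0$. We have $(r_i-1)s_i^{k+1}\ge s_i^{k+1}-s_i^k$ and $r-1\le\log r+(r-1)^2/r$. Hence 2 and 1 give
$$\Delta_{k+1}\le V_k-V_{k+1}+\sum_i\frac{\sigma_i}{s_i^{k+1}}s_i^k(r_i-1)^2\le V_k-V_{k+1}+M(\Delta_k-\Delta_{k+1}).$$
Summing, $k\Delta_k\le V_0+M\Delta_0$. For $y\ge1/M$ one has $y-1-\log y\le(5+4\log M)(\sqrt y-1)^2$, as is seen by treating $y\ge1/4$ and $y<1/4$ separately. Thus $V_0\le(5+4\log M)K\Delta_0$, which gives the upper bound.

For the lower bound, apply 1 to consecutive groups of $T$ steps:
$$\rho(u_0,u^*)\le\sum_{j\ge0}\sqrt{T2^{-j}\Delta_0}\le\sqrt{12\,T\Delta_0}.\qquad\square$$

## 4. Global convergence for signals.

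In one dimension the gap controls the growth of $F$ at every distance from $u^*$. The reason is that an interval has only two ends.

**Theorem 4.1.** *For every signal $z$ and every $\varepsilon>0$:*

1. *$K\le72/\gamma$.*
2. *$T\lesssim N^2\gamma^{-4}\ell^2$, where $\ell=\log\big(2+(\max z-\min z)/\varepsilon\big)$.*

*Proof.* 1. Call term $i$ *stiff* if $q_i\ge\gamma/2$, and *soft* otherwise. Write $\Delta=\Delta(u)$. By Lemma 3.1,
$$\sum_{\rm stiff}\phi_i\le8\Delta/\gamma.\tag{4.1}$$
Let $\kappa_i=\min(1,\sigma_i/|x_i|)$ for stiff terms and $\kappa_i=1$ for soft ones.

We have $e=\int_0^\infty\sum_I\pm1_I\,dt$, where $I$ runs over the maximal intervals of $\{e>t\}$, with sign $+$, and those of $\{e<-t\}$, with sign $-$. Define $f$ by the same formula, with $1_I$ multiplied by the least $\kappa_i$ among the at most two terms at the ends of $I$, or by 1 if there are none.

All contributions to $D_ie$ have the sign of $x_i$, and their total measure is $|x_i|$. Therefore $|f|\le|e|$ pointwise, $|D_if|\le\kappa_i|x_i|$, and
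$$\sum_i|x_i-D_if|\le2\sum_i(1-\kappa_i)|x_i|\le2\sum_{\rm stiff}\phi_i\le16\Delta/\gamma.\tag{4.2}$$
Apply (2.4) to $f$ and move the soft terms to the left. This yields
$$\frac\gamma2\sum_{\rm soft}\frac{|D_if|^2}{\sigma_i}\le\|e\|^2+\sum_{\rm stiff}q_i\phi_i\le4\Delta.\tag{4.3}$$
Finally $\phi_i\le4|D_if|^2/\sigma_i+2|x_i-D_if|$, whether or not $|D_if|\ge|x_i|/2$. Using this for the soft terms, (4.1)–(4.3) give $\sum_i\phi_i\le72\Delta/\gamma$.

2. Put $\delta=\gamma/500$, $\tau=\lceil2\ell/\delta\rceil$ and $\eta=c_0\delta^2/(N^2\tau)$, with $c_0$ small. It suffices to show that $\Delta_{\tau+1}\le(1-\eta)\Delta_0$ for every $u_0$, since then $T\lesssim\tau/\eta$. Suppose that this fails.

For $0\le k\le\tau$ let $p_i^k=D_iu_{k+1}/s_i^k$. Since $D^Tp^k=z-u_{k+1}$, the number $p_i^k$ is a partial sum of $u_{k+1}-z$. By Lemma 3.2(1),
$$|p_i^k-p_i^l|\le\omega:=\sqrt{2N\tau\eta\Delta_0},\qquad 0\le k,l\le\tau.$$
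The maximum principle for (2.1) gives $s_i^{\tau+1}\le\varepsilon e^\ell$. On the other hand $s_i^{k+1}\ge|p_i^k|s_i^k$ and $(1+\delta)^{\tau+1}>e^\ell$. Hence $\min_k|p_i^k|\le1+\delta$ for each $i$.

It follows that $\|u_1-u^*\|=\|D^T(p^*-p^0)\|\lesssim\sqrt N(1+\omega)$. By Lemma 3.1(1), $\Delta_0\le2\Delta_1\lesssim N(1+\omega)^2$. Thus $\omega^2\lesssim c_0\delta^2(1+\omega)^2$, and so $\omega\le\delta$ if $c_0$ is small.

Fix $i$ and let $a=\min(1,\min_k|p_i^k|^2)$. The numbers $v_k=(s_i^k/\varepsilon)^2$ satisfy $v_0\ge1$ and $v_{k+1}\ge av_k+1$. Therefore
$$\frac1{v_\tau}\le\frac1{1+a+\dots+a^\tau}\le1-a+\frac1{\tau+1}\le 1-a+\delta.$$
Since $|p_i^\tau|\le\sqrt a+2\delta$, at step $\tau$ we get $r_i^2=|p_i^\tau|^2+1/v_\tau\le1+6\delta$. In particular $r_i\le1+3\delta$.

Write $\sigma-s=(\sqrt\sigma-\sqrt s)^2+2\sqrt s(\sqrt\sigma-\sqrt s)$ in Lemma 3.2(2). By Lemma 3.2(1), $\sum_is_i^{\tau+1}(r_i-1)^2\le2\eta\Delta_0\le4\eta\Delta_{\tau+1}$. The Cauchy–Schwarz inequality then gives
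$$\Delta_{\tau+1}\le\big(3\delta K+4\sqrt{\eta K}\big)\Delta_{\tau+1}.$$
By statement 1 the factor is less than 1 for small $c_0$, which is a contradiction. □

## 5. An exponential transient.

In two dimensions a term of $R$ resists a change in the direction of $D_iu$, but hardly resists an increase of its length. It can therefore act as a lever between neighboring pixels. A chain of such levers is rigid for the Hessian, yet it gives way under an exponentially small force.

**Theorem 5.1.** *Let $n\ge6$ and $\varepsilon=8^{-n}$. On a grid with columns $j=0,\dots,n$ and at least three rows, let $u^*$ equal $4\cdot8^{-j}$ on the first (lowest) row, $-3\cdot8^{-j}$ on the second, and $0$ elsewhere. Then $\|z\|_\infty\le8$ and:*

1. *$\gamma\gtrsim1$.*
2. *$T\gtrsim K\gtrsim2^{n/2}$.*
3. *For each $1\le k\le c\,2^{n/2}$ there is a $u_0$ with $\|u_0-u^*\|\le1$ and $\|u_k-u^*\|\gtrsim k^{-3}$.*

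*Proof.* The bound on $z$ follows from (2.2). In a column $j<n$, the gradients of $u^*$ on the first two rows are
$$-7\cdot8^{-j}\big(\tfrac12,1\big)\qquad\text{and}\qquad3\cdot8^{-j}\big(\tfrac78,1\big).$$
In column $n$ their first components are replaced by zero. Thus $8^{-j}\le\sigma_i\le8^{1-j}$ on these rows. On the other rows $\sigma_i=\varepsilon$ and $H_i(x)=|x|^2/\sigma_i$.

1. Let $f$ have rows $f^1,f^2,\dots$, and put
$$d_j^l=f_{j+1}^l-f_j^l,\qquad X_j=f_j^2-f_j^1,\qquad Y_j=f_j^3-f_j^2.$$
Up to constant factors, the components of $D_if$ orthogonal to the two gradients above are $\xi_j=d_j^1-\frac12X_j$ and $\zeta_j=d_j^2-\frac78Y_j$, for $j<n$.

Write $[v]^2=\sum_j8^jv_j^2$ and $\mathcal H^2=F''(u^*)(f,f)$. The last term of the first row has $q_i=1/50$, and $|Y_0|\le2\|f\|$. Hence (2.3) gives
$$[\xi]+[\zeta]+[d^3]+8^{n/2}|X_n|+|Y_0|\lesssim\mathcal H.$$
For $j<n$ we have the identities
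$$Y_{j+1}=\tfrac18Y_j+d_j^3-\zeta_j,\qquad X_j=2\big(X_{j+1}-d_j^2+\xi_j\big).$$
The first implies
$$[Y]\le|Y_0|+8^{-1/2}[Y]+\sqrt8\big([d^3]+[\zeta]\big),$$
so $[Y]+[d^2]\lesssim\mathcal H$. The second implies
$$[X]\le8^{n/2}|X_n|+2^{-1/2}[X]+2\big([d^2]+[\xi]\big),$$
so $[X]+[d^1]\lesssim\mathcal H$. Together these give $f^TC(u^*)f\lesssim\mathcal H^2$.

2. Let $\psi$ equal $2^{-j}$ on the first row and 0 elsewhere. For an integer $1\le l\le n/2$, put $t=4^{-l}$ and $u_0=u^*+t\psi$. Then $\|u_0-u^*\|\le1$. On the first row $D_i\psi$ is a positive multiple of $D_iu^*$, and elsewhere it vanishes. By Lemma 3.1(4) and $t\ge2^{-n}$,
$$\Delta_0\lesssim t^2+\sum_{j=0}^n(8^{-j}+t2^{-j})64^{j-n}\lesssim t^2=16^{-l}.$$
The term $i$ of the first row in column $j=l+3$ has $s_i^0\ge64\cdot8^{-j}$ and $\sigma_i\le8\cdot8^{-j}$. Hence $\rho(u_0,u^*)^2\gtrsim8^{-l}$ and $K\gtrsim2^l$. Take $l=\lfloor n/2\rfloor$ and use Lemma 3.2(3).

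3. By Lemma 3.2(1), the same term satisfies
$$\sqrt{s_i^k}\ge8\cdot8^{-j/2}-\sqrt{k\Delta_0}\ge4\cdot8^{-j/2}\qquad\text{for }k\le c\,2^l.$$
Then $\sqrt8\,\|u_k-u^*\|\ge s_i^k-\sigma_i\gtrsim8^{-l}$. Choose the least $l\ge1$ with $k\le c\,2^l$. □

With three rows we have $N=3(n+1)$ and $\ell=O(n)$. So no polynomial in $N$, $1/\gamma$ and $\ell$ bounds $T$ for images. For the constant $K$, the example is extremal up to a logarithm in the exponent.

**Proposition 5.2.** *Every image satisfies $K\le(cN/\gamma)^{cN}$, whatever the value of $\varepsilon$.*

*Proof.* Let $Q=c_0N^3/\gamma$ with $c_0$ large, and $B=Q^{N+1}$. We claim that no $\sigma_i$ lies in $(B\varepsilon,1/B)$. Given the claim, each term has $\phi_i\le4B^2b_i$ or $\phi_i\le B|x_i|^2$, so $K\lesssim B^2$.

Suppose the claim is false. There are at most $N$ values $\sigma_i$. By the pigeonhole principle we find $\tau_1\ge\varepsilon$ and $\tau_2=\sigma_{i_0}$, with $Q\tau_1\le\tau_2\le1/Q$, such that neither interval $(\tau_l,Q\tau_l)$ contains one of these values.

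For $l=1,2$, join the pixels of every term with $\sigma_i\le\tau_l$. Let $v^l$ be the mean of $u^*$ on each resulting component, so that $\|v^l-u^*\|_\infty\le N\tau_l$. Put $f=v^1-v^2$. There are three kinds of terms.

- If $\sigma_i\le\tau_1$, then $D_if=0$.
- If $Q\tau_1\le\sigma_i\le\tau_2$, then $|D_if-D_iu^*|\lesssim N\sigma_i/Q$. Since $H_i(D_iu^*)\le\varepsilon^2/\sigma_i$, we get $H_i(D_if)\lesssim N^2\tau_2/Q^2$.
- If $\sigma_i\ge Q\tau_2$, then $H_i(D_if)\lesssim N^2\tau_2/Q$.

Also $\|f\|^2\lesssim N^3\tau_2/Q$. The right side of (2.4) is thus $O(\gamma\tau_2/c_0)$. Term $i_0$ makes the left side at least $\gamma\tau_2/4$, a contradiction for large $c_0$. □

## 6. Sublinear convergence from the observed image.

We now construct two-valued solutions for which $\Lambda$ is as small as we wish. Throughout this section and in Theorem 7.1(1) we assume
$$0<\Lambda_0<1,\qquad n=4W+2,\qquad 0<\varepsilon\le\frac1{n^2\log n},\tag{6.1}$$
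where the integer $W$ is sufficiently large in terms of $\Lambda_0$.

Divide the $n\times n$ grid into $2\times2$ blocks, indexed by the integer points of $[-W,W]^2$. Let $w$ be even, with $\sqrt W\le w\le W/4$. Color black:

- the squares $Q_0=[-W,0]^2$ and $Q_1=[0,w]^2$, which share one block;
- the *teeth* $\{a\}\times[w+1,2w]$ for $a=0,2,\dots,w$.

All other blocks are white, including the teeth with $a=1,3,\dots,w-1$. Each pixel has the color of its block, except that the upper right pixel of the top block of each black tooth is white. Let $u^*$ be 0 on white pixels and
$$S=Aw^2/W^2,\qquad A=c_0/\Lambda_0,$$
on black ones.

**Lemma 6.1.** *If $c_0\ge1$ is a large enough absolute constant, then $\Lambda\le\Lambda_0$.*

*Proof.* Call a term *flat* if its pixels have the same color, and let $E=\sum_{\rm flat}|D_if|^2$. Let $f_B$ be the value of $f$ at the lower left pixel of block $B$.

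The term at that pixel is always flat. The term at the lower right pixel is flat if the block to the right has the same color or is missing. The same holds for the upper left pixel and the block above. Both conditions fail together only at the top block of a black tooth, where the term at the upper right pixel is flat.

Two facts follow. The sum of $(f_B-f_{B'})^2$ over adjacent blocks of equal color is $O(E)$. Also, every pixel is linked by at most two flat terms to the lower left pixel of its own or an adjacent block. Hence
$$\sum_{\rm not\ flat}|D_if|^2\lesssim E+\sum_{B\in\Gamma}f_B^2,$$
where $\Gamma$ consists of the $O(W+w^2)=O(w^2)$ blocks within distance 3 of a block of the other color.

The effective resistance between any two vertices of an $m\times m$ grid is $O(\log m)$; see [6]. Thus $(f_B-f_{B'})^2\lesssim E\log W$ whenever $B$ and $B'$ lie in a square of one color.

Each white block outside the teeth lies in one of the white rectangles
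$$[-W,-1]\times[1,W],\quad[-W,W]\times[2w+1,W],\quad[w+1,W]\times[-W,W],\quad[1,W]\times[-W,-1].$$
It therefore lies in a white square of side at least $W/2$. Each black block outside the teeth lies in $Q_0$ or $Q_1$, and these squares intersect. Averaging over the white square or over $Q_0$, we obtain
$$f_B^2\lesssim\mathcal X:=W^{-2}\|f\|^2+E\log W\qquad\text{outside the teeth.}$$

Each tooth is a path of $w$ blocks attached to such a block of its own color. Applying Cauchy–Schwarz along these paths shows that the teeth contribute $O(w^2\mathcal X+w^2E)$ to $\sum f_B^2$. Since $\sigma_i\ge S$ on terms that are not flat,
$$f^T\big(C(u^*)-F''(u^*)\big)f\le\frac1S\sum_{\rm not\ flat}|D_if|^2\lesssim\frac{w^2\mathcal X}{S}\le\frac{\|f\|^2+E/\varepsilon}A\le\frac{f^TC(u^*)f}A.\qquad\square$$

If $z$ were an eigenfunction of the TV subdifferential with eigenvalue 1 (see [3]), and $\varepsilon$ were 0, the iterates would formally be $z/(k+1)$. The next lemma shows that this slow decay is stable. Its proof adapts the monotonicity of Rayleigh quotients under inverse iteration; compare [11].

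**Lemma 6.2.** *Let $z\ne0$ be any image, and let $\eta>0$ satisfy*
$$R(z)\le(1+\eta)\|z\|^2,\qquad\|u^*\|\le\eta\|z\|,\qquad N\varepsilon\le\eta^3\|z\|^2.$$
*If $u_0=z$, then $\|u_k-u^*\|\ge\|u_0-u^*\|/(4k)$ for $1\le k\le1/(50\eta)$.*

*Proof.* The numbers $m_k=z^Tu_k$ are positive by (2.1). Put
$$y_k=\frac{\|z\|^2}{m_k},\qquad\nu_k=\frac{R(u_k)}{m_k}-1,\qquad\mu_k=\frac{\|z\|^2\|u_k\|^2}{m_k^2}-1\ge0.$$
By (2.2), $m_k\le R(u_k)+\eta\|z\|\|u_k\|$, so
$$\nu_k\ge-\eta(1+\mu_k/2).\tag{6.2}$$
The Cauchy–Schwarz inequality for $C(u_k)$ gives $m_k^2\le m_{k+1}\big(\|u_k\|^2+R(u_k)\big)$, that is,
$$y_{k+1}\le y_k+1+\mu_k+\nu_ky_k.\tag{6.3}$$
For every $\lambda>0$ we have
$$2R(u_{k+1})\le\lambda R(u_k)+\frac1\lambda\sum_i\frac{(s_i^{k+1})^2}{s_i^k}\le\lambda R(u_k)+\frac{m_{k+1}-\|u_{k+1}\|^2+N\varepsilon}\lambda.$$
Choose $\lambda=m_{k+1}/m_k$ and multiply by $y_k/m_{k+1}$. The result is
$$2\nu_{k+1}y_k+\mu_{k+1}\le y_{k+1}-y_k-1+\nu_ky_k+\eta^3y_{k+1}^2.\tag{6.4}$$

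We prove by induction that, for $k\le1/(50\eta)$,
$$1\le y_k\le2k+1,\qquad2\nu_k+\mu_k/y_k\le2\eta+k\eta^2.\tag{6.5}$$
This holds for $k=0$. Assume it for some $k$ with $k+1\le1/(50\eta)$, so that $\eta y_k\le1/25$. Any pair $(\nu,\mu)$ that satisfies $\mu\ge0$, (6.2) and $2\nu+\mu/y_k\le3\eta$ has $\mu(1-\eta y_k)\le5\eta y_k$, and therefore
$$\mu\le\tfrac14,\qquad-\tfrac98\eta\le\nu\le\tfrac32\eta.\tag{6.6}$$
This applies to $(\nu_k,\mu_k)$. So (6.3) gives $y_{k+1}\le y_k+2$, and then $\eta^3y_{k+1}^2\le\eta^2y_k$. Inserting (6.3) in (6.4) yields
$$2\nu_{k+1}+\mu_{k+1}/y_k\le2\eta+(k+1)\eta^2.$$
Thus (6.6) also applies to $(\nu_{k+1},\mu_{k+1})$, and (6.4) gives $y_{k+1}-y_k\ge1-4\eta y_k>0$. We may therefore replace $y_k$ by $y_{k+1}$ in the last display, which completes the induction.

By (6.5), $\|u_k\|\ge m_k/\|z\|\ge\|z\|/(2k+1)$. The conclusion follows from $\|u^*\|\le\eta\|z\|$ and $\eta\le1/(50k)$. □

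**Theorem 6.3.** *Under (6.1) there is an $n\times n$ image $z$ with $\Lambda\le\Lambda_0$ such that the iteration started from $u_0=z$ satisfies*
$$\|u_k-u^*\|\ge\frac{\|u_0-u^*\|}{4k}\qquad\text{for }1\le k\le c\,\Lambda_0n^{1/3}.$$

*Proof.* Use Lemma 6.1 with $|w-W^{2/3}|\le1$, so that $S\asymp AW^{-2/3}$. The teeth cover $4w^2+O(w)$ pixels and form vertical stripes two pixels wide.

Apart from $O(w)$ pixels along the border of this zone, (2.2) gives $z=S+a$ on the black stripes and $z=-a$ on the white ones, where $a=S/\sqrt{S^2+\varepsilon^2}=1-O(S)$. Outside the zone, $z=u^*$ except at $O(W)$ pixels. Everywhere $|z|\lesssim1$.

In the zone, every second term has $|D_iz|=2a+S$ and the others have $D_iz=0$, with $O(w)$ exceptions. Since $N\varepsilon\le1$,
$$\|z\|^2\ge4w^2-O(Sw^2+W),\qquad R(z)\le4w^2+O(Sw^2+W),\qquad\|u^*\|\lesssim SW.$$
The first two hypotheses of Lemma 6.2 thus hold with $\eta=cAW^{-1/3}$. The third holds because $\eta^3\|z\|^2\gtrsim W^{1/3}$. □

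## 7. Dependence on the smoothing parameter.

A smaller comb gives a longer transient. We start it as a continuation method in $\alpha$ would.

**Theorem 7.1.**

1. *Under (6.1) there are an $n\times n$ image with $\Lambda\le\Lambda_0$ and $M\lesssim1/(\Lambda_0n\varepsilon)$, and a number $0<\delta\lesssim1/(\Lambda_0n)$, with the following property. If $u_0$ is the exact solution for the weight $(1-\delta)\alpha$, then $R(u_k)\ge2R(u^*)$ for all $k\le c\Lambda_0n$. Moreover $T\gtrsim K\gtrsim\Lambda_0n$.*
2. *Every image with $\varepsilon\le1$ satisfies*
$$K\lesssim\gamma^{-1}\varepsilon^{-1/2},\qquad T\lesssim\gamma^{-1}\varepsilon^{-1/2}\log(2M)+M.$$
3. *Fix $\Lambda_0\in(0,1)$. Let $T^*(\varepsilon)$ be the supremum of $T$ over images of all sizes with $\Lambda\le\Lambda_0$ and $M\le\varepsilon^{-1/2}\log(1/\varepsilon)$. For all sufficiently small $\varepsilon$,*
$$\frac{\Lambda_0\,\varepsilon^{-1/2}}{\sqrt{\log(1/\varepsilon)}}\lesssim T^*(\varepsilon)\lesssim\frac{\varepsilon^{-1/2}\log(1/\varepsilon)}{1-\Lambda_0}.$$

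*Proof.* 1. Use Lemma 6.1 with the least even $w\ge\sqrt W$. Then $A/W\le S\lesssim A/W$, and only $O(W)$ terms are not flat. This gives the bound on $M$, as well as
$$R(u^*)\le c_1A,\qquad\|z-u^*\|^2\lesssim W.$$
Put $t=16c_1A/W$, with $c_1$ large enough that $t\ge S$. Let $\psi$ be the indicator of the black pixels outside $Q_0$, and let $v=u^*+t\psi$.

The number of terms with $D_i\psi\ne0$ is at least $W$ and is $O(W)$. Only $O(1)$ of them contain a pixel of $Q_0$, and these have $b_i\lesssim t$. The others, which include at least $W$ terms along the teeth, have $D_iu^*=SD_i\psi$. For them Lemma 3.1(4) gives $b_i\lesssim t\varepsilon^2/S^2\le t/W^2$. Consequently
$$R(v)\ge Wt,\qquad\Delta(v)\le c_2Wt^2.$$

Let $\delta=2c_2t$, which is at most $1/2$ for large $W$. The starting guess $u_0$ minimizes $F-\delta R$. Comparing it with $v$ gives
$$R(u_0)\ge R(v)-\Delta(v)/\delta\ge Wt/2=8c_1A\ge8R(u^*).$$
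Its optimality condition reads $F'(u_0)=\delta(z-u_0)/(1-\delta)$. By convexity,
$$\Delta_0\le2\delta\|z-u^*\|\,\|u_0-u^*\|\le2\delta\|z-u^*\|\sqrt{2\Delta_0},$$
so $\Delta_0\lesssim A^2/W$. Hence $R(u_0)/\Delta_0\gtrsim W/A\gtrsim\Lambda_0n$.

The triangle inequality gives $|\sqrt{R(u)}-\sqrt{R(u')}|\le\rho(u,u')$. This shows that $K\gtrsim R(u_0)/\Delta_0$. Together with Lemma 3.2(1), it also shows that $R(u_k)\ge R(u_0)/4$ for $k\le R(u_0)/(4\Delta_0)$.

2. We localize (2.4). Partition the grid into boxes $B$ of side $m=\lceil\varepsilon^{-1/4}\rceil$, truncated at the boundary. Let $B^+$ be the set of pixels within $\ell^\infty$ distance $m+1$ of $B$, and put
$$\Delta_B=\sum_{i\in B^+}\big(\tfrac12e_i^2+b_i\big),\qquad J_B=\sum_{i\in B}\phi_i.$$
The sets $B^+$ have bounded overlap, so $\sum_B\Delta_B\lesssim\Delta(u)$.

Let $\chi=(1-\operatorname{dist}_\infty(\cdot,B)/m)_+$. Then $D_i(\chi e)=\chi_ix_i+\xi_i$ with $\sum_i|\xi_i|^2\lesssim\Delta_B/m^2$. Set $P=\sum_i\chi_i^2|x_i|^2/\sigma_i\ge J_B$. By (2.3) and (2.4),
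$$\gamma P\le2\|\chi e\|^2+4\sum_i\chi_i^2H_i(x_i)+\frac6\varepsilon\sum_i|\xi_i|^2.$$
By Lemma 3.1(2),
$$H_i(x_i)\le2b_i+\frac{\gamma|x_i|^2}{8\sigma_i}+\frac{8b_i^2}{\gamma\varepsilon}.$$
The middle term is absorbed by $\gamma P$, which leaves
$$J_B\lesssim\gamma^{-1}\varepsilon^{-1/2}\Delta_B+\gamma^{-2}\varepsilon^{-1}\Delta_B^2.$$
We also have $J_B\le\sum_{i\in B}|x_i|\lesssim m\sqrt{\Delta_B}$. Since $\min(X,Y)\le X^{1/3}Y^{2/3}$,
$$\min\big(\gamma^{-2}\varepsilon^{-1}\Delta_B^2,\ m\sqrt{\Delta_B}\big)\lesssim\gamma^{-2/3}\varepsilon^{-1/2}\Delta_B.$$
Hence $J_B\lesssim\gamma^{-1}\varepsilon^{-1/2}\Delta_B$. Sum over $B$ and apply Lemmas 3.1(3) and 3.2(3).

3. The upper bound follows from 2. For the lower bound, use 1 with the largest $n$ allowed by (6.1). Then $n\asymp(\varepsilon\log(1/\varepsilon))^{-1/2}$ and $M\lesssim\Lambda_0^{-1}\varepsilon^{-1/2}\sqrt{\log(1/\varepsilon)}$, which is admissible for small $\varepsilon$. □

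In the original variables $\varepsilon^{-1/2}=\alpha^{1/2}h^{-1}\beta^{-1/4}$. The restriction on $M$ is automatic under mesh refinement with fixed $\alpha$ and $\beta$ and uniformly bounded solutions, because $M$ then grows at most like $1/h$.

Our examples are built from their solutions and are not models of random noise. We do not know whether the term $M$ in Theorem 7.1(2) can be removed, or whether the exponential delay of Theorem 5.1 can occur with $u_0=z$.
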